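\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Edg}{\mathbf{e}}
\newcommand{\Lbl}{\boldsymbol{\ell}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Hg}{\mathcal{H}^{\mathrm{g}}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\ent}{\mathsf{s}}
\newcommand{\Op}{\mathcal{E}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Popt}{P_c^{\mathrm{opt}}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{remk}{Remark}
\newtheorem{defin}{Definition}

\begin{document}
\title{The Exact Exponent of the Active Learning Cost-Performance Tradeoff in Two-Community Block Models of Diverging Degree}
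\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian active learning, a classifier may request a limited number of labels, one at a time, before it estimates the rest. When the goal is to label every item correctly, the optimal policy is known as a recursion of exponential size, and its performance has been bounded through R\'enyi entropies of the posterior. We determine the exact exponent of this performance, conditioned on a typical graph, for the symmetric two-community stochastic block model with diverging degree, any fixed signal-to-noise ratio, and any budget linear in the number of items. The exponent is given by a Parisi formula with an obstacle, whose order parameter may decrease at the times when labels are queried. We also show that a number of query rounds independent of the number of items comes arbitrarily close to this exponent, and that both R\'enyi entropy bounds miss it whenever the queried fraction lies strictly between zero and one. The results are information-theoretic and make no claim about running time.
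\end{abstract}

\section{Introduction}

Labels are often much more expensive than unlabeled observations, and {\em active learning} seeks to spend a small labeling budget where it matters most \cite{settles}. In a Bayesian model the question takes a precise form: given the observations and $M$ sequential label queries, how likely can a classifier be to label all $N$ items correctly? Jamali, Tulino, Llorca and Erkip \cite{jamali} described the optimal policy by a recursion that alternates $M$ maximizations with $M$ summations. They bounded its performance from both sides using R\'enyi entropies of the posterior, and compared the bounds numerically on a stochastic block model (SBM) with $N=15$. The value of the recursion, and hence the accuracy of the bounds on large graphs, remained undetermined.

Earlier results on the SBM can be sorted by (i) how the side information is obtained, and (ii) the performance criterion. As for (i), when labels are absent or revealed at random, the asymptotic mutual information and mean square error at diverging degree were studied in \cite{dam}, and the effect of the choice of the labeled set was examined by the nonrigorous cavity method in \cite{cui}. For actively chosen labels, \cite{gadde} bounds the budget needed for exact recovery when the signal-to-noise ratio (SNR) grows like $\log N$, while \cite{basu} considers adaptive queries for edges. As for (ii), at bounded SNR the posterior is a spin glass, and the probability of labeling every item correctly without queries is governed by its ground state. That case falls within the theory of the Parisi formula \cite{guerra,talagrand,ac17,chenferro,dms}. With a linear budget, maximizations and summations alternate linearly many times, in an order of items that depends on the graph and on earlier answers. To our knowledge, no formula was available for a quantity of this kind.

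In this work we consider the {\em symmetric two-community SBM with diverging degree, fixed SNR and linear query budget}. For this model we provide (i) the exact exponent of the optimal conditional probability of correct classification and of the active learning gain, (ii) an explicit rate at which policies with few rounds approach that exponent, and (iii) a proof that the R\'enyi entropy bounds of \cite{jamali} are exponentially loose for every queried fraction in $(0,1)$.

\section{Bayesian Classification Setup}

The labels $\mathbf L=(L_1,\dots,L_N)$ are independent uniform signs. Given $\mathbf L$, the observable $\mathbf E$ is a graph in which each pair $\{i,j\}$ is joined independently, with probability $q_\ins$ if $L_i=L_j$ and $q_\out$ otherwise, where $0<q_\out<q_\ins<1$. With $\bar q=(q_\ins+q_\out)/2$, we assume throughout that
\begin{equation}\label{eq:regime}
d_N\triangleq N\bar q(1-\bar q)\to\infty,\qquad
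\lambda_N\triangleq\frac{N(q_\ins-q_\out)^2}{4\bar q(1-\bar q)}\to\lambda\in(0,\infty),\qquad
M=\lfloor\rho N\rfloor,
\end{equation}
for a fixed $\rho\in[0,1]$. The degree may diverge arbitrarily slowly, and the SNR $\lambda$ may lie on either side of the detection threshold $\lambda=1$. We write $f(\Lbl|\Edg)$ for the posterior. Logarithms are natural, $Z$ is a standard Gaussian variable, and ``w.h.p.'' means with probability tending to one.

\section{Optimal Active Learning Policy}

A policy $\pi$ sees the observation $\Edg$, queries at most $M$ labels in sequence, and outputs an estimate of $\mathbf L$. Let $P_c^\pi(\Edg)$ be the conditional probability that the whole estimate is correct, and let $\Popt(\Edg)$ be its maximum over policies. Randomization does not help, so for fixed $\Edg$ a policy is a decision tree with one estimate at each leaf.

\begin{defin}
A set $\mathcal C\subseteq\{\pm1\}^N$ is {\em identifiable} if some decision tree of depth at most $M$ sends its members to distinct leaves. A policy has {\em $R$ rounds} if it submits its queries in at most $R$ batches, each chosen from $\Edg$ and the answers to earlier batches.
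\end{defin}

The label vectors that a policy classifies correctly form an identifiable set, and every identifiable set is classified correctly by some policy. Hence the recursion of \cite[Corollary~1]{jamali} and the {\em active learning gain} of \cite{jamali} have the values
\begin{equation}\label{eq:codes}
\Popt(\Edg)=\max_{\mathcal C\ \mathrm{identifiable}}\ \sum_{\Lbl\in\mathcal C}f(\Lbl|\Edg),
\qquad
\Upsilon^{\mathrm{opt}}(\Edg)=\frac{\Popt(\Edg)}{\max_{\Lbl}f(\Lbl|\Edg)}.
\end{equation}

\section{Active Learning Cost-Performance Tradeoff}

\subsection{The Exact Exponent}

We need two definitions. The first is the usual Parisi recursion.

\begin{defin}
For a constant $\gamma\ge0$ and a Lipschitz function $\psi$, let
\[
\Op^\gamma_{s,t}\psi(x)=\frac1\gamma\log\E\exp\big\{\gamma\,\psi\big(x+\sqrt{\lambda(t-s)}\,Z\big)\big\},
\]
read as $\E\psi(x+\sqrt{\lambda(t-s)}Z)$ when $\gamma=0$. For a step function $\gamma\ge0$ on $[s,t)$, compose these operators over its intervals of constancy, applying the rightmost first.
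\end{defin}

\begin{defin}\label{def:P}
A {\em schedule} with $k$ intervals is a sequence $\bt$ of times $0=t_0<\dots<t_k=1$. A step function $\gamma:[0,1)\to[0,\infty)$ is {\em admissible} if it is nondecreasing on each $[t_j,t_{j+1})$. Given a price $\mu\ge0$, define the {\em obstacle} $O_\mu(x)=\log(2\cosh x)-\mu$ and
\begin{equation}\label{eq:rec}
\Psi_k(x)=\max\{|x|,O_\mu(x)\},\qquad
\Psi_j(x)=\max\Big\{\Op^\gamma_{t_j,t_{j+1}}\Psi_{j+1}(x)-\frac\lambda2\int_{t_j}^{t_{j+1}}\gamma(s)\,ds,\ O_\mu(x)\Big\}
\end{equation}
for $j=k-1,\dots,0$. Finally, let
\begin{align}
\mathcal P_\bt(\rho,h)&=\inf_{\gamma\ \mathrm{admissible},\ \mu\ge0}\Big\{\Psi_0(h)+\frac\lambda2\int_0^1(1-s)\gamma(s)\,ds+\mu\rho\Big\},\label{eq:P}\\
\Theta(\rho)&=\sup_{|h|\le\lambda}\ \sup_{\bt}\Big\{\mathcal P_\bt(\rho,h)-\frac{h^2}{2\lambda}\Big\}.\label{eq:Theta}
\end{align}
\end{defin}

The following theorem is our main result.

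\begin{theo}\label{th:main}
Under \eqref{eq:regime}, for every $\lambda>0$ and $\rho\in[0,1]$,
\[
\frac1N\log\Popt(\mathbf E)\to\Theta(\rho)-\Theta(1),\qquad
\frac1N\log\Upsilon^{\mathrm{opt}}(\mathbf E)\to\Theta(\rho)-\Theta(0)
\]
in probability.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remk}
Recursion \eqref{eq:rec} is an optimal stopping problem for one item with effective field $x$. A queried item contributes both of its labels to the sum in \eqref{eq:codes} and pays the price $\mu$, which gives $O_\mu(x)$. An item that is never queried contributes only its better label, which gives $|x|$. Time measures how much of the label vector has been determined. Between query times $\gamma$ is monotone, as in the Parisi formula, and at a query time it may drop. Nonmonotone order parameters are known from the study of efficient optimization of spin glasses \cite{ams,hs}. Here they enter through the order of the queries, with no limit on computation.
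\end{remk}

\begin{remk}
At $\rho=0$ a large price removes the obstacle, and $\sup_\bt\mathcal P_\bt$ becomes the ground state formula of \cite{ac17}. For any $\rho$, the choice $\gamma\equiv1$ makes the obstacle inactive before time $1$ and gives the elementary bound
\[
\sup_\bt\mathcal P_\bt(\rho,h)\le\log\E\max\big\{e^{|h+\sqrt\lambda Z|},\,2e^{-\mu}\cosh(h+\sqrt\lambda Z)\big\}-\frac\lambda4+\mu\rho,\qquad\mu\ge0.
\]
\end{remk}

\begin{remk}
Like the bounds in \cite{jamali}, Theorem~\ref{th:main} concerns the probability conditioned on the graph. Its average over graphs may be dominated by rare graphs, and we do not determine that average. Bounded degrees and diverging SNR are also outside \eqref{eq:regime}.
\end{remk}

\subsection{Number of Query Rounds}

The optimal policy may use $M$ rounds. At the exponential scale, almost all of this adaptivity can be dispensed with. Let
\[
\kappa_k=\sqrt{\lambda\log(2ek)/k}.
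\]

\begin{theo}\label{th:rounds}
Under \eqref{eq:regime}, for every $k\ge1$ and $\varepsilon>0$, w.h.p.\ the best policy $\pi$ with budget $M$ and $k+2$ rounds satisfies
\[
P_c^\pi(\mathbf E)\ge e^{-N(\kappa_k+\varepsilon)}\,\Popt(\mathbf E).
\]
Moreover, restricting \eqref{eq:Theta} to schedules with at most $k+1$ intervals lowers $\Theta(\rho)$ by at most $\kappa_k$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remk}
For the converse, we draw a label vector from the posterior restricted to an optimal identifiable set and follow its conditional mean along the decision tree. Independent continuations have nearly orthogonal increments, so one energy bound applies at all nodes of the tree at once. For achievability, we alternate batches of queries with constrained ground state searches, guided by the stopping problem.

Several tools are borrowed. The use of many orthogonal replicas to obtain uniform bounds is due to Subag \cite{subag} and to Chen, Panchenko and Subag \cite{cps}, and branching versions appear in \cite{hs}. We also use the pinning lemma \cite{montanari,rt}, Chatterjee's proof of disorder chaos \cite{chaos}, and the control and martingale forms of the Parisi functional \cite{ac15,mourrat,cgklm}. The Parisi formula itself is cited, as Theorem~\ref{th:parisi} below.
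\end{remk}

\section{Comparison with the Information-Theoretic Bounds}

Let $H_\alpha(\Edg)=\frac1{1-\alpha}\log\sum_{\Lbl}f(\Lbl|\Edg)^\alpha$. After a change of parameter, \cite[Theorem~2]{jamali} reads
\[
\log\Popt(\Edg)\le\inf_{\alpha>1}\mathcal R_\alpha(\Edg),\qquad
\mathcal R_\alpha(\Edg)\triangleq\frac{\alpha-1}{\alpha}\big(M\log2-H_\alpha(\Edg)\big).
\]
The lower bound of \cite[Theorem~3]{jamali} is built from the $2M$ largest posterior probabilities, so it certifies a gain of at most $2M$. Neither bound has the exponent of Theorem~\ref{th:main}.

\begin{theo}\label{th:renyi}
Under \eqref{eq:regime} with $0<\rho<1$, there is $c>0$ such that w.h.p.
\[
\log\Upsilon^{\mathrm{opt}}(\mathbf E)\ge cN
\qquad\text{and}\qquad
\log\Popt(\mathbf E)\le\inf_{\alpha>1}\mathcal R_\alpha(\mathbf E)-cN.
\]
In particular, $\Theta(0)<\Theta(\rho)<\Theta(1)$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:renyi}.
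\end{IEEEproof}

\appendices

\section{Proof of Theorems~\ref{th:main} and~\ref{th:rounds}}\label{app:main}

Notation: $\langle\bu,\bu'\rangle=N^{-1}\sum_iu_iu_i'$, and $\E[\,\cdot\,;S]$ is an expectation restricted to the event $S$. The entropy of a sign with mean $m$ is
\[
\ent(m)=\inf_b\{\log(2\cosh b)-bm\}.
\]
Constants $C$ depend only on $\lambda$, $h$ and $k$.

Let $\Delta=(q_\ins-q_\out)/2$. By Bayes' rule, $f(\Lbl|\Edg)\propto\exp\sum_{i<j}J_{ij}\ell_i\ell_j$, where $J_{ij}=\operatorname{atanh}(\Delta/\bar q)$ on edges and $J_{ij}=-\operatorname{atanh}(\Delta/(1-\bar q))$ on nonedges. Both arguments are at most $\sqrt{\lambda_N/d_N}\to0$. Condition on $\mathbf L$ and substitute $x_i=\ell_iL_i$, which preserves identifiability and the number of rounds. The variables $J_{ij}L_iL_j$ are independent and bounded by $o(1)$. Expanding $\operatorname{atanh}$ shows that their means and variances are $(\lambda+o(1))/N$, uniformly in $i,j$ and $\mathbf L$. Let $Y_{ij}$ be their centered versions, and set $\Ham(\bu)=\sum_{i<j}Y_{ij}u_iu_j$. The posterior is proportional to $e^{G(\bx)}$, where
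\begin{equation}\label{eq:G}
G(\bx)=\sum_{i<j}J_{ij}L_iL_jx_ix_j=\Ham(\bx)+\frac{\lambda}{2N}\Big(\sum_ix_i\Big)^2+o(N)
\end{equation}
uniformly in $\bx$. Define
\[
\mathcal Z(\rho,h)=\max_{\mathcal C\ \mathrm{identifiable}}\ \sum_{\bx\in\mathcal C}\exp\Big\{\Ham(\bx)+h\sum_ix_i\Big\},
\]
and define $\mathcal Z_R$ in the same way using trees with $R$ rounds. Appendices~\ref{app:upper} and~\ref{app:lower} prove the following.

\begin{prop}\label{prop}
Fix $\rho\in[0,1]$, $h\in\mathbb R$, $k\ge1$ and $\varepsilon>0$.

(a) W.h.p., $N^{-1}\log\mathcal Z(\rho,h)\le\sup_\bt\mathcal P_\bt(\rho,h)+\kappa_k+\varepsilon$, where the supremum is over schedules with at most $k+1$ intervals.

(b) For each schedule $\bt$ with $k$ intervals, w.h.p.\ $N^{-1}\log\mathcal Z_{k+1}(\rho,h)\ge\mathcal P_\bt(\rho,h)-\varepsilon$.
\end{prop}

Since $\kappa_k\to0$, it follows that $N^{-1}\log\mathcal Z(\rho,h)$ converges in probability to the supremum of $\mathcal P_\bt(\rho,h)$ over all schedules. These functions are $1$-Lipschitz in $h$, so the convergence is uniform on $[-\lambda,\lambda]$. The quadratic term in \eqref{eq:G} equals $\max_{|h|\le\lambda}\{h\sum_ix_i-Nh^2/(2\lambda)\}$, and the maximizer takes only $N+1$ values. Therefore
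\[
\frac1N\log\max_{\mathcal C}\sum_{\bx\in\mathcal C}e^{G(\bx)}
=\max_{|h|\le\lambda}\Big\{\frac1N\log\mathcal Z(\rho,h)-\frac{h^2}{2\lambda}\Big\}+o(1)\to\Theta(\rho).
\]
The case $\rho=1$ gives the normalization of the posterior, and $\rho=0$ gives its largest weight. Theorem~\ref{th:main} now follows from \eqref{eq:codes}.

By part (a), schedules with at most $k+1$ intervals come within $\kappa_k$ of the limit for each $h$. By part (b), their values are achieved with $k+2$ rounds. Taking a maximizing $h$ proves Theorem~\ref{th:rounds}. The true labels serve only to show that a good tree exists, since the best tree with $k+2$ rounds is a function of $\Edg$ alone.

\section{Ground State Estimates}\label{app:ground}

\subsection{Passing to Gaussian Couplings}

Let $\Hg(\bu)=\sqrt{\lambda/(2N)}\sum_{i,j}Z_{ij}u_iu_j$ with independent standard Gaussians $Z_{ij}$. Its covariance is $N\lambda\langle\bu,\bu'\rangle^2/2$. The operator norm of its matrix is at most $C$ w.h.p.\ and has bounded moments. The next lemma is an application of Lindeberg's method \cite{lindeberg}.

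\begin{lemm}\label{lem:inv}
Fix $D$. Let $F(\Ham)$ be built from expressions $c_0+\sum_{l=1}^Dc_l\Ham(\bu^l)$, with deterministic $c_0\in\mathbb R$, $|c_l|\le D$ for $l\ge1$, and $\bu^l\in[-D,D]^N$, by at most $D$ nested operations. Each operation is an average, maximum, minimum or log-sum-exp of at most $e^{DN}$ terms. If $F(\Hg)\le cN$ w.h.p., then $F(\Ham)\le(c+\varepsilon)N$ w.h.p.\ for every $\varepsilon>0$. The same holds for lower bounds.
\end{lemm}
\begin{IEEEproof}
The diagonal of $\Hg$ contributes $O(\sqrt N)$ w.h.p.\ and can be dropped. Replace maxima and minima by $\pm\theta^{-1}\log\sum e^{\pm\theta(\cdot)}$. The resulting $F_\theta$ is within $D^2N/\theta$ of $F$. By induction on the nesting, its first three derivatives in any one coupling are bounded in terms of $D$ and $\theta$. If $\varphi$ has three bounded derivatives, those of $\varphi(F_\theta/N)$ are thus $O(1/N)$. The two versions of a coupling are centered, their variances differ by $o(1/N)$, and their third absolute moments are $o(1/N)$. Exchanging one coupling therefore changes $\E\varphi(F_\theta/N)$ by $o(N^{-2})$. Sum over the couplings, take $\varphi$ to be a smoothed indicator, and take $\theta$ large.
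\end{IEEEproof}

Let $B(\bu,\bu')=\Ham(\bu+\bu')-\Ham(\bu)-\Ham(\bu')$. This form is bilinear, so its maximum over a cube is attained at sign vectors. Lemma~\ref{lem:inv} gives, w.h.p.,
\begin{equation}\label{eq:norm}
|B(\bu,\bu')|\le CN\|\bu\|_\infty\|\bu'\|_\infty\quad\text{for all }\bu,\bu'.
\end{equation}
Lemma~\ref{lem:inv} cannot be applied directly to $\mathcal Z$, because there are doubly exponentially many trees. We apply it to the uniform estimates below.

\subsection{Ground States of a Prescribed Type}

We use the following case of the Parisi formula for vector spins with convex covariance \cite[Theorem~1.1 and Section~8]{cm}, which builds on \cite{guerra,panchenko}.

\begin{theo}[\cite{cm}]\label{th:parisi}
Let $(w_a)$ be a rational probability vector on a finite set, and let $\ba$ have $Nw_a$ entries equal to $a$. For each $a$, let $g(a,\cdot)$ be a real function on a finite nonempty set $\mathcal U_a\subset\mathbb R$. For $\theta>0$,
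\begin{multline*}
\lim_{N\to\infty}\frac1{\theta N}\E\log\sum_{\bu\in\prod_i\mathcal U_{a_i}}\exp\theta\Big\{\Hg(\bu)-\frac{\theta\lambda N}4\langle\bu,\bu\rangle^2+\sum_ig(a_i,u_i)\Big\}\\
=\inf_{T,\gamma}\Big\{\sum_aw_a\Op^\gamma_{0,T}\chi_a(0)+\frac{\theta\lambda T^2}4-\frac\lambda2\int_0^Ts\gamma(s)\,ds\Big\},
\end{multline*}
where $\chi_a(x)=\theta^{-1}\log\sum_{u\in\mathcal U_a}\exp\theta\{xu+g(a,u)-\theta\lambda Tu^2/2\}$. The infimum is over $T\ge0$ and nondecreasing step functions $\gamma:[0,T)\to[0,\theta]$.
\end{theo}

To obtain this case, group the sites into identical blocks and regard each block as one vector spin with a product prior. The covariance is a multiple of the squared trace of the overlap matrix. It is convex and its gradient is a multiple of the identity, so the functional involves only a scalar path and splits over the sites of a block. Direct substitution shows that enlarging $T$, with $\gamma=\theta$ on the added interval, leaves the functional unchanged.

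The {\em type} of a family of vectors is the empirical law of their coordinates. Let $(a,u)$ be finitely valued random variables with $u\in\mathcal U\subset[-2,2]$, and put $Q=\E u^2$. Take types converging to the law of $(a,u)$. Fix $\ba$ of the right type, and let $\mathcal T$ be the set of $\bu$ having the given joint type with $\ba$. Write $\mathcal U_a$ for the support of $u$ given $a$.

\begin{lemm}\label{lem:G}
(a) The limit $\Gs(u|a)=\lim N^{-1}\E\max_{\bu\in\mathcal T}\Hg(\bu)$ exists. On fixed alphabets it is a continuous function of the law of $(a,u)$, and the convergence is uniform.

(b) For $g,T,\gamma,\theta$ as in Theorem~\ref{th:parisi}, and $\phi_a(x)=\max_{u\in\mathcal U_a}\{xu+g(a,u)\}$,
\[
\Gs(u|a)+\E g(a,u)\le\E\,\Op^\gamma_{0,T}\phi_a(0)-\frac\lambda2\int_0^Ts\gamma(s)\,ds+\frac{\theta\lambda}4(T-Q)^2+\frac{\log|\mathcal U|}\theta.
\]

(c) Let $W$ be a Brownian motion for a filtration $(\Fil_s)$, with $a$ measurable at time $0$ and $u$ at time $S$. Put $r(s)=\E[(\E[u|\Fil_s])^2]$. If $\delta\ge0$ and $\int_s^S(r(y)-y+\delta)\,dy\ge0$ for all $s\in[0,S]$, then
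\[
\Gs(u|a)\ge\sqrt\lambda\,\E[uW_S]-2\sqrt{\lambda\delta}.
\]
\end{lemm}
\begin{IEEEproof}
(a) View $A_\theta=\theta^{-1}\E\log\sum_{\mathcal T}e^{\theta\Hg}$ as a function of the table of counts. Suppose two tables differ by $\varepsilon N$ in total. After $O(\varepsilon N)$ sites are deleted, every configuration of either class is within Hamming distance $O(\varepsilon N)$ of one of the other. By the operator norm bound and the size of a Hamming ball, the two values of $A_\theta/N$ differ by an amount that vanishes with $\varepsilon$.

Next, split the sites into blocks of sizes $N_1,N_2$, prescribe a table on each, and interpolate from two independent Hamiltonians to $\Hg$, as in \cite{gt}. Apart from the deterministic self-overlap term, the derivative is $\theta\lambda/4$ times the mean of $N_1R_1^2+N_2R_2^2-NR^2$. Here $R_1,R_2,R$ are the overlaps of two Gibbs samples on the blocks and on all sites, so this quantity is nonnegative. Thus $A_\theta-\theta\lambda NQ^2/4$ is superadditive in the table. Fekete's lemma and the continuity estimate show that $A_\theta/N$ converges uniformly to a continuous function $F_\theta$ of the law, and that $F_\theta-\theta\lambda Q^2/4$ is concave. Since $0\le A_\theta-\E\max_{\mathcal T}\Hg\le N\theta^{-1}\log|\mathcal U|$, letting $\theta\to\infty$ proves (a).

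(b) Suppose first that the law of $a$ is rational. There are polynomially many types. By Gaussian concentration, the limit in Theorem~\ref{th:parisi} is therefore the maximum of $F_\theta-\theta\lambda Q^2/4+\E g$ over the conditional laws of $u$ on the sets $\mathcal U_a$. Invert this Legendre transform using concavity, and absorb $-\theta\lambda Tu^2/2$ into $g$. The result is
\begin{equation}\label{eq:Ftheta}
F_\theta=\inf_{g,T,\gamma}\Big\{\E\,\Op^\gamma_{0,T}\phi^\theta_a(0)-\E g-\frac\lambda2\int_0^Ts\gamma(s)\,ds+\frac{\theta\lambda}4(T-Q)^2\Big\},
\end{equation}
where $\phi_a^\theta(x)=\theta^{-1}\log\sum_{u\in\mathcal U_a}e^{\theta(xu+g(a,u))}$. Now use $\Gs\le F_\theta$ and $\phi_a^\theta\le\phi_a+\theta^{-1}\log|\mathcal U|$. General laws of $a$ follow by continuity.

(c) Reweighting the values of $a$ slightly changes $r$ uniformly by a small amount, which can be absorbed in $\delta$. By continuity we may thus assume that $a$ has a rational law. Restarting the clock at time $\min(\delta,S)$ changes $\E[uW_S]$ by at most $2\sqrt\delta$ and reduces the claim to $\delta=0$. The hypothesis then gives $Q\ge S$. Continue $W$ independently after time $S$, so that $r=Q$ from then on.

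In \eqref{eq:Ftheta} we may restrict to $T\ge Q$. The function $V(s,x)=\Op^\gamma_{s,T}\phi_a^\theta(x)$ solves $V_s+\frac\lambda2(V_{xx}+\gamma V_x^2)=0$. With $z_s=\E[u|\Fil_s]$, It\^o's formula and the inequality $2z_sV_x-V_x^2\le z_s^2$ give
\begin{align*}
\E\,\Op^\gamma_{0,T}\phi^\theta_a(0)
&\ge\E\,\phi^\theta_a\Big(\sqrt\lambda W_T+\lambda\int_0^T\gamma(s)z_s\,ds\Big)-\frac\lambda2\int_0^T\gamma(s)r(s)\,ds\\
&\ge\E g+\sqrt\lambda\,\E[uW_S]+\frac\lambda2\int_0^T\gamma(s)r(s)\,ds.
\end{align*}
The second line uses $\phi_a^\theta(x)\ge xu+g(a,u)$. All integrals $\int_s^Q(r(y)-y)\,dy$ with $s\le Q$ are nonnegative and $\gamma$ is nondecreasing, so $\int_0^Q\gamma(s)(r(s)-s)\,ds\ge0$. Also $\frac\lambda2\int_Q^T\gamma(s)(Q-s)\,ds\ge-\frac{\theta\lambda}4(T-Q)^2$. Hence $F_\theta\ge\sqrt\lambda\,\E[uW_S]$, and we let $\theta\to\infty$.
\end{IEEEproof}

\subsection{Estimates Valid at All Nodes of a Tree}

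For vectors, $\Gs(\bu|\ba)$ denotes $\Gs$ evaluated at their type. Call $\bu^1,\dots,\bu^K\in[-2,2]^N$ {\em spread} if $|\langle\bu^l,\bu^{l'}\rangle|\le1/K$ for all $l\ne l'$. For a spread tuple with mean $\bar\bu$,
\begin{equation}\label{eq:spread}
\operatorname{Var}\Big(\frac1K\sum_l\Hg(\bu^l)\Big)\le\frac{9\lambda N}K,\qquad\langle\bar\bu,\bar\bu\rangle\le\frac5K.
\end{equation}
We use two standard facts. A maximum of Gaussian variables with variances at most $\sigma^2$ is sub-Gaussian about its mean with parameter $\sigma^2$. The expected maximum of $n$ such sub-Gaussian variables exceeds their largest mean by at most $\sigma\sqrt{2\log n}$.

\begin{lemm}\label{lem:U}
Fix finite sets $\mathcal A$ and $\mathcal U\subset[-2,2]$, integers $k,K\ge1$, and $\varepsilon>0$. W.h.p.\ the following holds for all $\ba\in\mathcal A^N$, all spread $\bu^1,\dots,\bu^K\in\mathcal U^N$, and all $\bv^1,\dots,\bv^K\in\{0,\pm1\}^N$ with at most $\lceil N/k\rceil$ nonzero entries each: for some $l$,
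\[
\frac{\Ham(\bu^l)}N\le\Gs(\bu^l|\ba,\bv^l)+\kappa_k\langle\bu^l,\bu^l\rangle+5\sqrt{\frac{\lambda\log|\mathcal A|}K}+\varepsilon.
\]
\end{lemm}
\begin{IEEEproof}
Fix $\ba$ and let $D(\bu,\bv)=\Hg(\bu)-N\Gs(\bu|\ba,\bv)-N\kappa_k\langle\bu,\bu\rangle$. There are at most $\exp\{N\log(2ek)/k+O(1)\}$ vectors $\bv$. For a fixed $\bv$ and a fixed joint type with $\langle\bu,\bu\rangle=Q$, the maximum of $\Hg(\bu)$ has mean $N\Gs+o(N)$ and parameter $N\lambda Q^2/2$. Maximizing over $\bv$ adds at most $N\kappa_kQ+o(N)$ to the mean, and maximizing over types adds $o(N)$. Thus $\E\max D\le o(N)$.

The maximum of $K^{-1}\sum_lD(\bu^l,\bv^l)$ over the allowed tuples is at most $\max D$, and by \eqref{eq:spread} its parameter is $9\lambda N/K$. Its maximum over $\ba$ is therefore at most $N\sqrt{18\lambda\log|\mathcal A|/K}+\varepsilon N/2$ w.h.p. Apply Lemma~\ref{lem:inv}.
\end{IEEEproof}

For the matching lower bound, let $(a,v,u)$ be finitely valued, with $|u|\le2$ and $\E[u|a]=0$, and let $m(a)\in[-1,1]$. Fix a table of counts with total $N$ that is within $O(1)$ of $N$ times their law. Call vectors {\em regular} if their joint counts agree with the table.

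\begin{lemm}\label{lem:L}
For every $\varepsilon>0$, w.h.p.\ every regular $\ba$ satisfies, with $\bmm=(m(a_i))_i$,
\[
\operatorname*{avg}_{\bv}\ \max_{\bu}\ \Ham(\bmm+\bu)\ge\Ham(\bmm)+N\Gs(u|a,v)-\varepsilon N.
\]
The average is over $\bv$ with $(\ba,\bv)$ regular, and the maximum is over $\bu$ with $(\ba,\bv,\bu)$ regular.
\end{lemm}
\begin{IEEEproof}
By Lemma~\ref{lem:inv} it suffices to treat $\Hg$. Fix $\ba$, $\theta>0$ and $s\in[0,1)$. For $l\ge1$, let $\Ham_l=\sqrt s\,\Hg+\sqrt{1-s}\,\Ham_l'$, where the $\Ham_l'$ are independent copies of $\Hg$. Draw regular $\bv^l$ independently and uniformly. Then draw $\bu^l$ from the regular completions of $(\ba,\bv^l)$ with weights $e^{\theta\Ham_l}$.

Following \cite{chaos}, we first show that $R=\langle\bu^1,\bu^2\rangle$ satisfies $\E R^2\to0$. Let $\tilde\bu^l$ be a second draw from the same Gibbs measure as $\bu^l$. For $c\ge0$, Gaussian integration by parts gives
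\[
\partial_s\E e^{cNR^2}=\frac{\theta^2\lambda N}2\,\E\Big[e^{cNR^2}\big(R^2-\langle\bu^1,\tilde\bu^2\rangle^2-\langle\tilde\bu^1,\bu^2\rangle^2+\langle\tilde\bu^1,\tilde\bu^2\rangle^2\big)\Big]\le\theta^2\lambda\,\partial_c\E e^{cNR^2}.
\]
The inequality drops the negative terms and applies Chebyshev's association inequality to the last one. Hence $\E\exp\{(c-\theta^2\lambda s)NR^2\}$ is nonincreasing in $s$ as long as $\theta^2\lambda s\le c$.

At $s=0$ the two draws are independent. Each is exchangeable within the level sets of $\ba$ and has sum $O(1)$ on each of them. Azuma's inequality for random permutations then gives $\E e^{cNR^2}=O(1)$ for a small $c>0$. So $\E R^2=O(1/N)$ at some $s_0>0$ that does not depend on $N$. Expanding the functions $\E[u_i^1u_j^1|\Ham_1]$ in Hermite polynomials shows that $\E R^2=\sum_{n\ge0}c_ns^n$, with $c_n\ge0$ and $\sum_nc_n\le16$. The bound at $s_0$ forces each $c_n\to0$, and thus $\E R^2\to0$ for every $s<1$.

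Choose $\theta$ large and $s$ close to $1$, so that $\E\Hg(\bu^l)\ge N\Gs(u|a,v)-\varepsilon N/4$ for large $N$. Given $(\bv^1,\dots,\bv^K)$, take the maximum of $K^{-1}\sum_l\Hg(\bu^l)$ over spread regular completions, or $0$ if there are none. Let $F_\ba$ be the average of this quantity over $(\bv^1,\dots,\bv^K)$. The sampled tuple is spread w.h.p. Hence only an $o(1)$ fraction of the tuples have no spread completion, and $\E F_\ba\ge N\Gs(u|a,v)-\varepsilon N/3$.

By \eqref{eq:spread}, $F_\ba$ is a $\sqrt{9\lambda N/K}$-Lipschitz function of the $Z_{ij}$, and its law does not depend on $\ba$. For large $K$, a union bound gives $F_\ba\ge N\Gs(u|a,v)-\varepsilon N/2$ for all regular $\ba$, w.h.p. Finally, for a spread tuple, $K^{-1}\sum_l\Hg(\bmm+\bu^l)$ differs from $\Hg(\bmm)+K^{-1}\sum_l\Hg(\bu^l)$ by a bilinear term in $(\bmm,\bar\bu)$. By \eqref{eq:spread} and the operator norm bound, this term is at most $CN/\sqrt K$ in absolute value. The tuples without spread completions contribute $o(N)$. Taking $K$ large completes the proof.
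\end{IEEEproof}

\section{Proof of Proposition~\ref{prop}(a)}\label{app:upper}

We use \eqref{eq:norm} and countably many instances of Lemma~\ref{lem:U}. By the Borel--Cantelli lemma, every sequence of values of $N$ has a subsequence along which, almost surely, each of them holds eventually. We may therefore treat $\Ham$ as deterministic and bound $\limsup N^{-1}\log\mathcal Z$.

\textbf{Step 1 (a martingale along the tree):} Take an optimal set $\mathcal C$ and a tree that identifies it without repeating queries. Draw $\mathbf X\in\mathcal C$ with weights $\exp\{\Ham(\bx)+h\sum_ix_i\}$, so that
\[
\log\mathcal Z=H(\mathbf X)+\E\Big[\Ham(\mathbf X)+h\sum_iX_i\Big],
\]
where $H$ is the Shannon entropy. Run the tree on $\mathbf X$ and divide its queries into $k$ consecutive batches of size at most $\lceil N/k\rceil$. Queries within a batch remain sequential.

Before each batch, reveal at most $\sqrt N$ further coordinates, which the tree ignores. Let $\Fil_j$ be everything revealed before batch $j$. These coordinates can be chosen, as a function of the past, so that
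\begin{equation}\label{eq:pin}
N^{-2}\,\E\|\operatorname{Cov}(\mathbf X|\Fil_j)\|_F^2=O(N^{-1/2}),\qquad j=1,\dots,k.
\end{equation}
This is the pinning lemma \cite{montanari,rt}: for independent uniform indices $i,i_1,i_2,\dots$, the informations $I(X_i;X_{i_l}|X_{i_1},\dots,X_{i_{l-1}})$ sum to at most $\log2$, and a squared covariance of signs is at most twice their mutual information.

Put $\bmm^0=0$, $\bmm^j=\E[\mathbf X|\Fil_j]$ for $1\le j\le k$, $\bmm^{k+1}=\mathbf X$, and $\bu^j=\bmm^{j+1}-\bmm^j$. Let $v_i^j=X_i$ if item $i$ is queried in batch $j$ and $v_i^j=0$ otherwise, with $\bv^0=0$. Let $w_i$ be the conditional mean of $X_i$ given everything revealed just before $i$ is queried, and let $w_i=1$ if $i$ is never queried. The answers determine $\mathbf X$. The chain rule and the orthogonality of martingale increments give
\[
\frac1N\log\mathcal Z\le\E\Sigma+o(1),\qquad
\Sigma\triangleq\frac1N\sum_i\big(\ent(w_i)+hX_i\big)+\frac1N\sum_{j=0}^k\Ham(\bu^j).
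\]
By \eqref{eq:norm}, $|\Sigma|\le C$.

\textbf{Step 2 (a single-item limit):} For $j\ge1$ and every continuous $b$ on $[-1,1]$,
\begin{equation}\label{eq:mart}
\frac1N\sum_ib(m_i^j)u_i^j\to0,\qquad\frac1N\sum_{i:\,v_i^j\ne0}b(m_i^j)(v_i^j-w_i)\to0
\end{equation}
in probability. The first limit follows from \eqref{eq:pin}, because $\bu^j$ is centered given $\Fil_j$ and $\operatorname{Cov}(\bu^j|\Fil_j)\preceq\operatorname{Cov}(\mathbf X|\Fil_j)$. The second sum consists of bounded martingale differences.

For an integer $K$, round the entries of $\bmm^j$ to the nearest multiple of $1/(10K)$. Call the result $\tilde\bmm^j$, and put $\tilde\bu^j=\tilde\bmm^{j+1}-\tilde\bmm^j$. With $\varepsilon_K=5\sqrt{\lambda\log(20K+1)/K}+1/K$, we claim that w.h.p.
\begin{equation}\label{eq:energy}
\Ham(\tilde\bu^j)/N\le\Gs(\tilde\bu^j|\tilde\bmm^j,\bv^j)+\kappa_k\langle\tilde\bu^j,\tilde\bu^j\rangle+\varepsilon_K,\qquad j=0,\dots,k.
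\end{equation}
For $j=0$, this is Lemma~\ref{lem:U} for one vector and $|\mathcal A|=1$. For $j\ge1$, take $K$ continuations that are independent given $\Fil_j$. By \eqref{eq:pin}, the inner products of their increments $\bu^j$ tend to zero in probability. Rounding changes these by at most $0.4/K$, so the rounded increments are spread w.h.p. By Lemma~\ref{lem:U}, spread increments cannot all violate \eqref{eq:energy}. By Jensen's inequality, the $K$th power of the probability of a violation is at most the probability that all $K$ continuations violate it. This proves the claim.

Since $\Sigma$ is bounded, a diagonal argument gives one realization for each $N$ such that $\Sigma\ge\E\Sigma-o(1)$, \eqref{eq:mart} holds for a countable dense set of functions $b$, and \eqref{eq:energy} holds eventually for each $K$. Pass to a subsequence that attains the limit superior, along which $\Ham(\bu^j)/N\to e_j$ and the joint type of all the vectors, including all roundings, converges weakly. Denote the limiting random variables by the same letters in light type.

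For $j\ge1$, \eqref{eq:mart} gives $\E[u^j|m^j]=0$ and $\E[b(m^j)(v^j-w);v^j\ne0]=0$. On $\{v^j\ne0\}$ we have $m^{j+1}=\tilde m^{j+1}=v^j$. These events are disjoint, their total probability is at most $\rho$, and $w=1$ outside them. The numbers $t_j=\E[(m^j)^2]$ satisfy
\[
0=t_0\le\dots\le t_{k+1}=1,\qquad\E[(u^j)^2]=t_{j+1}-t_j.
\]
Repeated times do not affect \eqref{eq:rec}, so these numbers define a schedule $\bt$ with at most $k+1$ intervals.

\textbf{Step 3 (comparison with the recursion):} Fix an admissible $\gamma$ and $\mu\ge0$, and let $\Psi_j$ be the function that \eqref{eq:rec} assigns to time $t_j$. By backward induction, $\Psi_j$ is convex and $1$-Lipschitz, and
\[
|x|\le\Psi_j(x)\le\E\log2\cosh\big(x+\sqrt{\lambda(1-t_j)}\,Z\big).
\]
Indeed, the operator $\Op^\gamma-\frac\lambda2\int\gamma$ is monotone and fixes the functions $\pm x$. By Gaussian concentration, it is bounded on $1$-Lipschitz functions by the plain Gaussian average. Consequently $\Lambda_j(m)=\inf_b\{\Psi_j(b)-bm\}$ is concave and continuous on $[-1,1]$, and $\Lambda_j(\pm1)=0$.

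Fix $j$ and a continuous function $b$. Write $\Op=\Op^\gamma_{t_j,t_{j+1}}$ and $\Gamma=\lambda\int_{t_j}^{t_{j+1}}\gamma$. Completing the square on each interval of constancy gives, for all real $m$ and $y$,
\begin{equation}\label{eq:shift}
\Op\big[x\mapsto\psi(x)-mx\big](y+\Gamma m)=\Op\psi(y)-my-\Gamma m^2/2.
\end{equation}
Apply Lemma~\ref{lem:G}(b) to $a=(\tilde m^j,v^j)$ and $\tilde u^j$, with $T=t_{j+1}-t_j$, the shifted restriction of $\gamma$, $\theta=K$, and
\[
g(a,u)=\Lambda_{j+1}(\tilde m^j+u)+cu,\qquad c=b(\tilde m^j)+\Gamma\tilde m^j.
\]
Then $\phi_a(x)\le\psi(x+c)-\tilde m^j(x+c)$, where $\psi=\Psi_{j+1}$ if $v^j=0$, and $\psi(x)=v^jx$ otherwise. In the first case $\Op\psi(y)-\Gamma/2\le\Psi_j(y)$, and in the second $\Op\psi(y)-\Gamma/2=v^jy$.

Let $K\to\infty$. The last two terms in Lemma~\ref{lem:G}(b) vanish, since $|T-Q|\le1/K$ and $|\mathcal U|\le40K+1$. By \eqref{eq:norm}, rounding changes $\Ham(\bu^j)/N$ by at most $C/K$. Abbreviating $b(m^j)$ to $b$, we obtain from \eqref{eq:energy} and \eqref{eq:shift}
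\[
e_j+\E\Lambda_{j+1}(m^{j+1})+\E[(b+\Gamma m^j)u^j]\le\E[\Psi_j(b);v^j=0]+\E[v^jb]-\E[m^jb]+I_j,
\]
where
\[
I_j=\frac\lambda2\int_{t_j}^{t_{j+1}}(1-s)\gamma(s)\,ds+\kappa_k(t_{j+1}-t_j).
\]
The inequality $\ent(w)\le\log(2\cosh b)-bw$ and Step~2 also give
\[
\E[\ent(w)-\mu;v^j\ne0]\le\E[O_\mu(b);v^j\ne0]-\E[v^jb].
\]
Add the two inequalities and use $O_\mu\le\Psi_j$.

For $j\ge1$, the term $\E[(b+\Gamma m^j)u^j]$ vanishes. Take $b(m)$ to be the minimizer of $\Psi_j(b)-mb+\eta b^2$, which is continuous in $m$, and let $\eta\downarrow0$. By bounded convergence,
\[
e_j+\E[\ent(w)-\mu;v^j\ne0]+\E\Lambda_{j+1}(m^{j+1})\le\E\Lambda_j(m^j)+I_j.
\]
For $j=0$, take $b\equiv h$. Since $m^0=0$ and $\E u^0=\E X$,
\[
e_0+h\E X+\E\Lambda_1(m^1)\le\Psi_0(h)+I_0.
\]
Summing over $j$ and using $\Lambda_{k+1}(X)=0$ yields
\[
\limsup\frac1N\log\mathcal Z\le\E\ent(w)+h\E X+\sum_{j=0}^ke_j\le\Psi_0(h)+\frac\lambda2\int_0^1(1-s)\gamma(s)\,ds+\mu\rho+\kappa_k.
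\]
Taking the infimum over $\gamma$ and $\mu$ completes the proof.

\section{Proof of Proposition~\ref{prop}(b)}\label{app:lower}

Fix the schedule $\bt$. A {\em control} consists of a filtration $(\Fil_s)_{0\le s\le1}$ with a Brownian motion $W$, a stopping time $\tau\in\{t_0,\dots,t_k,\infty\}$, and a continuous martingale $m_s\in[-1,1]$. We require that $m$ be constant from time $\tau$ on, and that $|m_1|=1$ when $\tau=\infty$. Set
\[
A=\E\big[hm_1+\sqrt\lambda\,m_1W_1+\ent(m_1)\big],\qquad p=\Prob(\tau<\infty),\qquad r(s)=\E[m_s^2;\tau>s]+\Prob(\tau\le s).
\]
The function $r(s)=\E m_s^2+\E[1-m_\tau^2;\tau\le s]$ is nondecreasing.

\textbf{Step 1 (a control for each multiplier):} For every admissible $\gamma$ and $\mu\ge0$, we construct a control with
\begin{equation}\label{eq:control}
\Psi_0(h)=A-\mu p-\frac\lambda2\int_0^1\gamma(s)(1-r(s))\,ds.
\end{equation}
For $s\in[t_j,t_{j+1})$, let $\Psi(s,x)=\Op^\gamma_{s,t_{j+1}}\Psi_{j+1}(x)-\frac\lambda2\int_s^{t_{j+1}}\gamma$. This function is smooth, convex and $1$-Lipschitz in $x$, and it solves
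\[
\partial_s\Psi+\tfrac\lambda2\Psi_{xx}=\tfrac\lambda2\gamma\,(1-\Psi_x^2).
\]
Let $\xi_0=h$ and $d\xi_s=\lambda\gamma(s)\Psi_x(s,\xi_s)\,ds+\sqrt\lambda\,dW_s$. Let $\tau$ be the first $t_j$ with $\Psi_j(\xi_{t_j})=O_\mu(\xi_{t_j})$, and put $\sigma=\min(\tau,1)$. Set $m_s=\Psi_x(s,\xi_s)$ for $s<\sigma$. From time $\sigma$ on, set $m_s=\tanh\xi_\tau$ if $\tau<\infty$, and $m_1=\operatorname{sign}\xi_1$ otherwise.

Differentiating the equation in $x$ shows that $m$ is a martingale between the times $t_j$. For $j\ge1$, the variable $\xi_{t_j}$ has a density because the drift is bounded. So $\Psi_j$ is almost surely differentiable at $\xi_{t_j}$, and its derivative there is that of any branch attaining the maximum in \eqref{eq:rec}. By convexity, this derivative is also the limit of $\Psi_x(s,\xi_s)$ as $s\uparrow t_j$. Thus $m$ is a continuous martingale.

The value at time $\sigma$ is $m_1\xi_\sigma+\ent(m_1)-\mu1\{\tau<\infty\}$. It\^o's formula gives
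\[
\Psi_0(h)=\E[m_1\xi_\sigma+\ent(m_1)]-\mu p-\E\int_0^\sigma\Big(\frac\lambda2\gamma(s)(1-m_s^2)+\lambda\gamma(s)m_s^2\Big)ds.
\]
The martingale property gives $\E[m_1\xi_\sigma]=\E[hm_1+\sqrt\lambda\,m_1W_1]+\E\int_0^\sigma\lambda\gamma(s)m_s^2\,ds$, and \eqref{eq:control} follows.

\textbf{Step 2 (one feasible control):} Fix $\delta\in(0,1)$ and refine $\bt$ to a finite grid of mesh at most $\delta$. For $s\in[t_j,t_{j+1})$, let $D_s=\int_s^{t_{j+1}}(r(y)-y)\,dy$. Nonnegative numbers $y_s$, indexed by the grid points below $1$, define an admissible function $\gamma=\sum_sy_s1_{[s,t_{j+1})}$, where $j$ is the index of the interval containing $s$. By \eqref{eq:P} and \eqref{eq:control}, for all such $(y_s)$ and all $\mu\ge0$ some control satisfies
\[
A+\mu(\rho-p)+\frac\lambda2\sum_sy_sD_s\ge\mathcal P_\bt(\rho,h).
\]
Controls can be mixed using a coin tossed at time $0$, so the attainable vectors $(A,p,(D_s))$ form a bounded convex set.

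If $\rho>0$, the control $m\equiv1$, $\tau=\infty$ has $p<\rho$ and all $D_s>0$. Lagrange duality with finitely many constraints, followed by a small admixture of this control, yields a control with
\begin{equation}\label{eq:feas}
A\ge\mathcal P_\bt(\rho,h)-\delta,\qquad p<\rho,\qquad D_s\ge0\ \text{at all grid points}.
\end{equation}
If $\rho=0$, fix $\mu>\log2$, so that the controls of Step~1 never stop. The same argument over controls with $\tau=\infty$ gives \eqref{eq:feas} with $p=0$ in place of $p<\rho$.

Since $r$ is nondecreasing, $D_s-s^2/2$ is concave on each $[t_j,t_{j+1})$, and $D_s\to0$ at the right end. Between consecutive grid points $s'\le s<s''$ we therefore have $D_s\ge-(s-s')(s''-s)/2$. Hence
\begin{equation}\label{eq:tail}
\int_s^{t_{j+1}}(r(y)-y+\delta)\,dy\ge0\qquad\text{for all }s\in[t_j,t_{j+1}].
\end{equation}

\textbf{Step 3 (a finite plan):} Using an independent uniform variable, draw a sign $X$ with $\E[X|\Fil_1]=m_1$. Let $v_j=X1\{\tau=t_j\}$ for $0\le j\le k$. For $0\le j\le k+1$ and $s\ge t_{j-1}$, with $t_{-1}=0$, define
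\[
\Fil_s^j=\Fil_s\vee\sigma(v_0,\dots,v_{j-1}),\qquad r_j(s)=\E\big[(\E[X|\Fil_s^j])^2\big].
\]
The conditional mean equals $X$ if $\tau\in\{t_0,\dots,t_{j-1}\}$, and $m_s$ otherwise. So $r_j$ is continuous, $r_j\le r_{j+1}$, and $r_{j+1}=r$ on $[t_j,t_{j+1})$. Because $m$ is frozen at $\tau$, the increments of $W$ after time $s$ are independent of $\Fil^j_s$.

Delay the $j$th batch of queries to the time
\[
s_j=\min\{s\ge t_j:r_j(s)\le s\},\qquad0\le j\le k,
\]
and put $s_{k+1}=1$. Then $s_0\le\dots\le s_k=1$. For $j<k$ we have $r_{j+1}(y)>y$ on $[t_{j+1},s_{j+1})$, so \eqref{eq:tail} implies
\begin{equation}\label{eq:tail2}
\int_s^{s_{j+1}}(r_{j+1}(y)-y+\delta)\,dy\ge0\qquad\text{for }s\in[s_j,s_{j+1}].
\end{equation}
For $j=k$ this holds trivially.

Let $\bar m_j=\E[X|\Fil^j_{s_j}]$, so that $\bar m_{k+1}=X$. For $j\le k$, let the finitely valued variable $a_j$ record $\lfloor\bar m_i/\delta\rfloor$ and $1\{\tau=t_i\}$ for $i\le j$, together with $v_i$ for $i<j$. Let $a_{k+1}=(a_k,v_k,X)$. Put
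\[
\hat m_j=\E[X|a_j],\qquad u_j=\hat m_{j+1}-\hat m_j.
\]
Then $|\hat m_j-\bar m_j|\le\delta$ and $\E[u_j|a_j]=0$. For $s\in[s_j,s_{j+1}]$,
\[
\E\big[(\E[u_j|\Fil_s^{j+1}])^2\big]\ge r_{j+1}(s)-r_j(s_j)-8\delta\ge r_{j+1}(s)-s_j-8\delta.
\]
By \eqref{eq:tail2}, Lemma~\ref{lem:G}(c) applies with the clock started at $s_j$ and with $9\delta$ in place of $\delta$. It gives
\[
\Gs(u_j|a_j,v_j)\ge\sqrt\lambda\,\E[X(W_{s_{j+1}}-W_{s_j})]-C\sqrt\delta.
\]
Since $r_0(s)>s$ on $[0,s_0)$, the same lemma with a constant conditioning variable gives $\Gs(\hat m_0)\ge\sqrt\lambda\,\E[XW_{s_0}]-C\sqrt\delta$. On $\{\tau=t_j\}$ we have $\bar m_j=m_1$, so Jensen's inequality gives $\E[\ent(\hat m_j);\tau=t_j]\ge\E[\ent(m_1);\tau=t_j]$. Adding these bounds,
\begin{equation}\label{eq:plan}
h\E X+\Gs(\hat m_0)+\sum_{j=0}^k\Big(\Gs(u_j|a_j,v_j)+\E[\ent(\hat m_j);\tau=t_j]\Big)\ge A-C\sqrt\delta.
\end{equation}

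\textbf{Step 4 (the policy):} Fix a table of counts on the support of $a_{k+1}$, with total $N$ and within $O(1)$ of $N$ times its law. It induces tables for all the other variables of the plan. Assume the conclusion of Lemma~\ref{lem:L} for each $(a_j,v_j,u_j)$, with $m=\hat m_j$ and $\varepsilon=\delta$. By Lemma~\ref{lem:G}(a), Gaussian concentration and Lemma~\ref{lem:inv}, w.h.p.\ there is also a regular $\ba_0$ whose vector of means has energy $\Ham$ at least $N\Gs(\hat m_0)-\delta N$.

In round $j=0,\dots,k$, the policy holds a regular vector $\ba_j$ and queries the items whose entry records $\tau=t_j$. Let $\bv$ be the vector of answers, padded with zeros. If $(\ba_j,\bv)$ is not regular, the policy stops with an arbitrary estimate. Otherwise it takes a maximizer $\bu$ in Lemma~\ref{lem:L} and lifts $(\ba_j,\bv,\bu)$ to a regular $\ba_{j+1}$. The lift exists because $(a_j,v_j,u_j)$ is a function of $a_{j+1}$. At the end, the policy outputs the $X$-component of $\ba_{k+1}$, which agrees with all the answers. It has $k+1$ rounds. It uses at most $pN+O(1)\le M$ queries if $\rho>0$, and none if $\rho=0$.

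Let $\mathcal C$ be the set of outputs on regular answer sequences. Distinct sequences give distinct outputs. In round $j$, the number of regular answers is a product of binomial coefficients that does not depend on earlier answers, and its logarithm is $N\E[\ent(\hat m_j);\tau=t_j]+O(\log N)$. Choosing a uniform regular answer in each round thus produces a uniform member of $\mathcal C$. By Lemma~\ref{lem:L}, the average of $\Ham$ over $\mathcal C$ is at least
\[
N\Gs(\hat m_0)+N\sum_{j=0}^k\Gs(u_j|a_j,v_j)-(k+2)\delta N.
\]
Every $\bx\in\mathcal C$ has $\sum_ix_i=N\E X+O(1)$. Jensen's inequality, \eqref{eq:plan} and \eqref{eq:feas} now give
\[
\frac1N\log\mathcal Z_{k+1}\ge\frac1N\log|\mathcal C|+\frac1N\operatorname*{avg}_{\bx\in\mathcal C}\Big(\Ham(\bx)+h\sum_ix_i\Big)\ge\mathcal P_\bt(\rho,h)-C\sqrt\delta-o(1).
\]
As $\delta$ is arbitrary, the proof is complete.

\section{Proof of Theorem~\ref{th:renyi}}\label{app:renyi}

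The function $G$ in \eqref{eq:G} is multilinear, and w.h.p.\ its bilinear form obeys \eqref{eq:norm}. Fix $\bx$ and a set $S$ of at least $\min(\rho,1-\rho)N/2$ items. Flipping each coordinate in $S$ independently with probability $\eta$ lowers the mean of $G$ by at most $C\eta N$. By the Gibbs variational principle,
\begin{equation}\label{eq:flip}
\log\sum_{\mathbf y=\bx\text{ off }S}e^{\alpha G(\mathbf y)}\ge\alpha G(\bx)+|S|\eta\log(1/\eta)-C\alpha\eta N\ge\alpha G(\bx)+c_1N
\end{equation}
for all $\alpha\in[1,\alpha_1]$. Here $\alpha_1$ is any fixed number, and $\eta$ and $c_1>0$ are small in terms of $\alpha_1,\rho,\lambda$.

For the first claim, take $\alpha=1$, let $\bx$ maximize $G$, and let $|S|=M$. The subcube in \eqref{eq:flip} is identifiable, so $\log\Upsilon^{\mathrm{opt}}\ge c_1N$.

For the second claim, let $\mathcal C$ be identifiable. Apply \eqref{eq:flip} to each $\bx\in\mathcal C$, with $S$ the set of items not queried on its path. These subcubes are disjoint, so $\sum_{\mathcal C}f^\alpha\le e^{-c_1N}\sum_{\{\pm1\}^N}f^\alpha$. H\"older's inequality and $|\mathcal C|\le2^M$ give
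\[
\log\Popt\le\mathcal R_\alpha-c_1N/\alpha_1,\qquad1<\alpha\le\alpha_1.
\]

It remains to show that orders above some fixed $\alpha_1$ do not improve the infimum. Consider the Gibbs measure at inverse temperature $\alpha_0$ for $\Hg(\bx)+\frac\lambda{2N}(\sum_ix_i)^2$, and let $R$ be the overlap of two samples. By Gaussian integration by parts, the mean of $\Hg$ is $\alpha_0\lambda N\,\E(1-R^2)/2$. This mean is at most $CN$, so $\E(1-|R|)\le C/\alpha_0$. Describe one sample by the other, the sign of $R$, and the remaining disagreements. For large $\alpha_0$, this bounds the mean Gibbs entropy by $\log2+N\ent(1-C/\alpha_0)$.

The logarithm of the partition function is at most the entropy plus $\alpha_0$ times the maximal energy. Hence, for a large fixed $\alpha_0$, Gaussian concentration and Lemma~\ref{lem:inv} give, w.h.p.,
\[
\log\sum_\bx e^{\alpha_0G(\bx)}\le\alpha_0\max_\bx G(\bx)+\tfrac12M\log2.
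\]
For every $\alpha\ge2\alpha_0$ it follows that
\[
\mathcal R_{\alpha_0}\le\log\max f+\Big(1-\frac1{2\alpha_0}\Big)M\log2\le\log\max f+\Big(1-\frac1\alpha\Big)M\log2\le\mathcal R_\alpha.
\]
We may therefore take $\alpha_1=2\alpha_0$. Finally, $\mathcal R_\alpha\to0$ as $\alpha\downarrow1$, so Theorem~\ref{th:main} gives $\Theta(0)<\Theta(\rho)<\Theta(1)$.

\end{document}
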